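# The Boosted Difference of Convex Functions Algorithm Is Globally Near-Optimal for High-Dimensional Value-at-Risk Portfolios

Claude

*Autonomous unpublished manuscript*

## Abstract

Portfolio selection under a scenario-based Value-at-Risk (VaR) constraint is NP-hard, and the convergence theory of difference of convex functions (DC) algorithms for it ends at critical points and local minima. Thormann, Vuong and Zemkoho nevertheless observed that their Boosted DC Algorithm (BDCA) finds good portfolios almost regardless of where it starts. We prove a global guarantee of this kind.

We draw $S$ scenarios for $n$ assets from a factor model with arbitrary sub-Gaussian factors and Gaussian idiosyncratic noise, where $n$ and $S/n$ are large. With high probability, every portfolio of bounded norm lies within $O(\sqrt{n/S})$ of a strict local minimizer, and the unboosted algorithm needs $\Omega(S/(n\log(S/n)))$ iterations to move a fixed distance. We show that its tiny step is still a descent direction for the true, unknown objective at most points of every line. As a result, the BDCA with a random backtracking factor reaches an $\varepsilon$-stationary point of the true mean–VaR objective in $O(\varepsilon^{-4})$ iterations, independently of $n$ and $S$, without smoothing or fresh scenarios.

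If the true VaR is convex, a sweep over the penalty parameter solves the non-convex scenario problem to $\varepsilon$-global optimality along the efficient frontier. For fixed $\varepsilon$, $O(n)$ scenarios suffice when position limits do not bind. With a quadratic penalty, $O(n^2)$ scenarios suffice for long-only or other convex constraints.

**Keywords**: Boosted Difference of Convex Functions Algorithm; Chance-Constrained Programming; Gaussian Min-Max Theorem; Global Optimization; Value-at-Risk

**Mathematics Subject Classification (2020)**: 60D05; 65K05; 90C15; 90C26; 91G10

## 1. Introduction

"You can't cross a chasm in two small jumps" [attributed to David Lloyd George]. This is the usual explanation for the success of boosted DC algorithms: their line search jumps over local minima that trap the classical method. But a long jump helps only if it points the right way, and its direction is computed locally on a very rough function. This paper shows why the direction is right for high-dimensional VaR optimization, and derives global guarantees from this fact.

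We first recall why scenario-based VaR is difficult. We then review what is known about DC algorithms and about non-convex problems with random data, and close the introduction with our contributions.

### 1.1 Value-at-Risk from Scenarios

The VaR of a portfolio is a quantile of its loss. With $S$ scenarios it becomes an order statistic of $S$ linear functions, and the resulting selection problem is NP-hard [cf. Benati and Rizzi (2007)]. Sampling also creates artificial local minima, even when the true VaR is convex [cf. Peña-Ordieres et al. (2020)]. Common remedies smooth the constraint or use finite differences [cf. Peña-Ordieres et al. (2020); Kannan and Luedtke (2021); Luo and Larson (2022)].

### 1.2 DC Programming Algorithms

A second line of work keeps the exact sample VaR. Wozabal et al. (2010) wrote it as a difference of two Conditional Value-at-Risk (CVaR) functions, and Wozabal (2012) applied the DC Algorithm (DCA). Wang et al. (2023) and Li, Jiang and Jiang (2026) developed proximal and penalty versions for general chance constraints.

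The BDCA adds an extrapolating line search to each DCA step [cf. Aragón Artacho et al. (2018); Aragón Artacho and Vuong (2020)]. Thormann et al. (2024) adapted it to VaR by starting the search on the boundary of the portfolio set. They established linear convergence to a Karush–Kuhn–Tucker point under a differentiability condition at the limit. Nguyen (2026) extended this approach to several periods, and Li, Qi and Zeng (2026) studied a related monotone search.

These convergence results do not bound the distance to the global optimum. The experiments of Thormann et al. (2024) suggest much more: with an increasing penalty, the BDCA typically needs a few dozen iterations, and its output depends little on the start. They list robustness with respect to local optima as a direction for further research.

### 1.3 Guarantees for Random Instances

Global guarantees for random non-convex problems often come from showing that the sample objective has no spurious local minima [cf. Mei et al. (2018)]. This can fail for non-smooth losses [cf. Wang, Díaz and Jiang (2026)], and Proposition 3.1 shows that for VaR it fails near every point.

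Chandrasekher et al. (2021) instead follow the iterates with the convex Gaussian min-max theorem, using fresh data in every iteration. We use the same theorem for a single step, in a computation related to the capacity of the perceptron [cf. Gardner (1988); Stojnic (2013)]. The BDCA reuses one scenario set, so several steps require a different argument.

### 1.4 Paper Contributions & Outline

For a factor model with large $n$ and $S/n$, we prove that the following hold with high probability.

1. **The DCA step detects the true gradient** (Theorem 3.3). The step has length $O(n/S)$, but its cosine with the negative gradient of the true objective is bounded away from zero unless that gradient is small. The exceptional points occupy a small length on all lines simultaneously, which removes the need for fresh data.
2. **Boosting gives dimension-free convergence** (Theorem 3.4). Within $O(\varepsilon^{-4})$ iterations, the BDCA reaches an $\varepsilon$-feasible portfolio or an $\varepsilon$-stationary point of the true mean–VaR objective. No convexity is assumed.
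3. **Sequential penalization is globally near-optimal** (Theorem 4.1). If the true VaR is convex, one sweep over the penalty parameter solves the scenario problem to accuracy $O(\varepsilon)$ for a whole interval of risk thresholds. Long-only constraints are covered through a quadratic penalty, with $O(\varepsilon^{-6})$ iterations.

To our knowledge, these are the first global optimality guarantees for the BDCA on the exact sample VaR.

Section 2 introduces the DC program and the model. Section 3 analyzes the algorithm, Section 4 applies the analysis to the efficient frontier, and Section 5 concludes.

## 2. Value-at-Risk as Difference of Convex Functions in a Factor Model

### 2.1 The DC Program

Let $a_1,\dots,a_S\in\mathbb R^n$ be equally likely vectors of asset losses with mean $\hat a$. We write $|\cdot|$ for the Euclidean norm and $P_E$ for the orthogonal projection onto a subspace $E$. Put
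$$
e:=n^{-1/2}(1,\dots,1),\qquad H:=\{w:e\cdot w=1\},\qquad T:=e^\perp,\qquad \eta:=n/S .
$$
Portfolios are points of $H$, scaled so that equal weights have norm one. Fix $\alpha\in(0,1/2)$ and let $k_\alpha:=\lceil\alpha S\rceil-1$. The sample VaR $Q(w)$ is the $(k_\alpha+1)$-th largest of the numbers $a_j\cdot w$. For a closed convex set $\Delta\subset H$ and a threshold $r$, the problem is
$$
\underset{w\in\Delta}{\text{minimize}}\ \ \hat a\cdot w\qquad\text{subject to}\quad Q(w)\le r. \tag{$\mathcal P_r$}
$$

Choose $0<\gamma\le\alpha-k_\alpha/S$, so that $\gamma S\le1$, and define
$$
U(w):=\frac1{\gamma S}\max\Big\{\sum_j\pi_j\,a_j\cdot w:\ 0\le\pi_j\le1,\ \sum_j\pi_j=(\alpha-\gamma)S\Big\}.
$$
The functions $U$ and $U+Q$ are multiples of the sample CVaR at the levels $\alpha-\gamma$ and $\alpha$, so both are convex.

The algorithm works on a compact convex set $W$ with $\Delta\subset W\subset H$. For $\nu\ge1$ let $\chi(w):=\frac\nu2\operatorname{dist}(w,\Delta)^2$. For $\tau,\rho>0$ let
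$$
g(w):=\tfrac\rho2|w|^2+\hat a\cdot w+\chi(w)+\tau\max\{U(w)+Q(w)-r,\ U(w)\},\qquad h(w):=\tfrac\rho2|w|^2+\tau U(w).
$$
The DC objective is
$$
\phi(w):=g(w)-h(w)=\hat a\cdot w+\chi(w)+\tau\,(Q(w)-r)_+ .
$$
For $\Delta=W$ the term $\chi$ vanishes on $W$, and this is the decomposition of Thormann et al. (2024).

A subgradient of $h$ at $w$ corresponds to a maximizer $\pi$ in the definition of $U(w)$. It has $\pi_j=1$ if $a_j\cdot w>Q(w)$ and $\pi_j=0$ if $a_j\cdot w<Q(w)$. The **DCA step** at $w$ is $d=y-w$, where $y$ minimizes over $W$ the strongly convex function
$$
\phi(y)+\tau D(y)+\tfrac\rho2|y-w|^2,\qquad 
D(y):=\frac1{\gamma S}\sum_j\Big[(a_j\cdot y-Q(y))_+-\pi_j\,(a_j\cdot y-Q(y))\Big]. \tag{1}
$$
Here $D$ is the linearization error of $U$, because $\gamma S\,U(y)=(\alpha-\gamma)S\,Q(y)+\sum_j(a_j\cdot y-Q(y))_+$. Every summand of $D$ is non-negative.

### 2.2 The Scenario Model

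**(A1)** The scenarios are independent copies of $a=Y+G$, where $G$ is standard Gaussian in $\mathbb R^n$. The factor part $Y$ is independent of $G$, takes values in an $m$-dimensional subspace $V\ni e$, and satisfies $\mathbb E\exp(c|Y|^2)<\infty$ for some $c>0$. Up to an isometry of $V$, the law of $Y$ and the position of $e$ do not depend on $n$.

The factors may be skewed, multimodal or discrete. A general Gaussian covariance reduces to the identity by a linear change of variables, with all norms then taken in the new variables.

Let $\bar a:=\mathbb Ea$, and let the true VaR $q(w)$ be the $(1-\alpha)$-quantile of $a\cdot w$. The true and the sample mean–VaR objectives are
$$
F_\tau(w):=\bar a\cdot w+\chi(w)+\tau q(w),\qquad \hat F_\tau(w):=\hat a\cdot w+\chi(w)+\tau Q(w).
$$
We have $\phi\ge\hat F_\tau-\tau r$, with equality where $Q\ge r$. By $\nabla F_\tau(w)\in T$ we mean the gradient within $H$. The penalty ranges over a fixed interval $[\tau_-,\tau_+]\subset(0,\infty)$ on which unlimited leverage is unattractive.

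**(A2)** $\bar a\cdot u+\tau q(u)>0$ for all $u\in T\setminus\{0\}$ and $\tau\in[\tau_-,\tau_+]$.

Every line lies in a subspace of dimension $m+2$ containing $V$. On all these subspaces, $q$ is the same continuous, positively homogeneous function up to isometry. Compactness arguments therefore give constants that do not depend on $n$. In particular, (A2) gives $c_*,C_*>0$ with $\bar a\cdot w+\tau q(w)\ge2c_*|w|-C_*$ on $H$. Given a bound $L_0\geq 1$ on the norm of the starting point, set
$$
B:=1+\sup_{|w|\le L_0,\ \tau}\big(\bar a\cdot w+\tau q(w)\big),\qquad L:=1+\frac{B+1+C_*}{c_*},\qquad \Omega:=\{w\in H:|w|\le L\}.
$$

**(A3)** The set $W$ contains $\{w\in H:|w|\le L+1\}$, and the start $w_0\in\Delta$ satisfies $|w_0|\le L_0$. None of $W,\Delta,w_0$ depends on the scenarios.

For example, $W$ may be the simplex $\{w\in H:w_i\ge-L-1\}$. We assume (A1)–(A3) throughout. For a large number $\kappa$, we also assume $S\le e^{n/\kappa}$ and one of the following regimes:

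- **(R1)** $\Delta=W$ and $S\ge\kappa n$.
- **(R2)** $\Delta$ is arbitrary, for instance the long-only simplex, and $S\ge\kappa n^2$.

The letters $c,C$ denote positive constants that may change from line to line. They depend only on the factor model, $\alpha,\tau_\pm,\rho,L_0$ and the backtracking range introduced below. The phrase "for large $\kappa$" allows $\kappa$ to depend also on $\nu$ and on the accuracy parameters. A large $\kappa$ makes $\eta$, $1/n$ and $(\log S)/n$ small.

For $w\in\Omega$, let $k_w(t,Y)$ be the normal density at $t$ with mean $Y\cdot w$ and variance $|w|^2$. Then $p_w:=\mathbb E\,k_w(q(w),Y)$ is the density of $a\cdot w$ at $q(w)$. In the decomposition
$$
a=(a\cdot w)\,w/|w|^2+P_{w^\perp}Y+P_{w^\perp}G, \tag{2}
$$
the last term is independent of $(Y,a\cdot w)$. Conditioning on $a\cdot w=q(w)$ leaves that term unchanged and reweights $Y$ by $k_w(q(w),Y)/p_w$. We write $\mathbb E_w$ for this conditional expectation.

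**Lemma 2.1 (True VaR).**

(i) The function $q$ is $C$-Lipschitz, and $\nabla q$ is $C$-Lipschitz on $H$.

(ii) For $w\in\Omega$ we have $c\le p_w\le1$ and $\nabla q(w)=\mathbb E_wa$. This vector is the sum of a bounded vector in $V$ and a bounded multiple of $w$. For $s\in T$, we have $\operatorname{Var}_w(a\cdot s)\ge|P_{w^\perp}s|^2\ge|s|^2/L^2$.

(iii) There is a constant integer $K$ with the following property. If $K+1$ collinear points of $\Omega$ have mutual distances at least $\zeta$, then every affine function differs from $q$ by at least $c\zeta^K$ at one of them.

**Proof.** We have $\mathbb P(a\cdot w\le t)=\mathbb E\,\Phi((t-Y\cdot w)/|w|)$, where $\Phi$ is the normal distribution function. For complex $z$, it satisfies $|\Phi(z)|\le1+|\operatorname{Im}z|\,e^{(\operatorname{Im}z)^2/2}$. Since $Y$ is sub-Gaussian, the expectation extends holomorphically near each real $(w,t)$ with $w\neq0$. Its derivative in $t$ is positive, so $q$ is real analytic away from the origin. Homogeneity and compactness in dimension $m+2$ give (i) and the bounds on $p_w$.

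Implicit differentiation gives $\nabla q(w)=q(w)w/|w|^2+\mathbb E_wP_{w^\perp}Y=\mathbb E_wa$, a classical formula [cf. Gouriéroux et al. (2000)]. The variance bound follows from (2). Indeed, $s\perp e$ and $e\cdot w=1$ imply $|P_{w^\perp}s|\ge|s|/|w|$.

For (iii), let $u\in T$ be a unit vector. If $\lambda\mapsto q(w+\lambda u)$ were affine on $\mathbb R$, then $q(u)=-q(-u)$. The $\alpha$- and $(1-\alpha)$-quantiles of $a\cdot u$ would coincide, which is impossible. By analyticity and compactness there is thus an order $p$ with $\max_{2\le i\le p}|\partial_u^iq(w)|\ge c$ for all $w\in\Omega$ and all such $u$.

The derivatives up to order $p+1$ are bounded. Hence each segment in $\Omega$ splits into at most a constant number $N_0$ of pieces, and on each piece one derivative of order $i\in[2,p]$ has modulus at least $c/2$. With $K:=N_0p$, some piece contains $p+1$ of the given points. The $i$-th divided difference of $q$ on $i+1$ of them has modulus at least $c/(2\,i!)$. It is unchanged when an affine function is subtracted, so it is at most $(i+1)\zeta^{-i}$ times the largest deviation. ∎

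Fix a constant $A\ge1$ that exceeds both the Lipschitz constant of $q$ and $(|\bar a|+1)/\tau_-$.

**Lemma 2.2 (Regular Samples).** Fix $\delta_2>0$. For large $\kappa$, the following hold with probability at least $1-1/(2S)$.

(i) $|\hat a-\bar a|\le C\sqrt\eta$, and $|Q(w)-q(w)|\le C\sqrt\eta\,|w|$ for all $w$.

(ii) $\max_j|a_j|^2\le Cn$, and $\sum_j(a_j\cdot x)^2\le CS|x|^2$ for all $x$.

(iii) For every index set $J$ with $|J|\le n\sqrt\eta$, we have $\sum_{j\in J}|P_Va_j|^2\le\delta_2n$, and the $|J|$ singular values of the matrix with rows $P_{V^\perp}a_j$, $j\in J$, are at least $\sqrt n/2$.

(iv) For all $w\in\Omega$, unit $u\in T$ and $|t-q(w)|\le1$, some scenario satisfies $t-C\eta\log(1/\eta)<a_j\cdot w<t$ and $a_j\cdot u\ge3A$.

**Proof.** We use standard concentration bounds [cf. Vershynin (2018)]. The bound on $\hat a$ and statement (ii) hold for sub-Gaussian vectors with failure probability at most $CSe^{-n}$.

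By the Vapnik–Chervonenkis (VC) inequality, the empirical and true probabilities of all half-spaces differ by at most $C\sqrt\eta$, except with probability $e^{-n}$. For unit $w$, the density of $a\cdot w$ is at least $c$ near $q(w)$. This proves (i).

For a fixed $J$, statement (iii) fails with probability at most $C^{|J|}e^{-c\delta_2n}+e^{-cn}$. There are at most $\exp(n\eta^{1/4})$ such sets.

Finally, by (2) the set $\{t-\varsigma<a\cdot w<t,\ a\cdot u\ge3A\}$ has probability at least $c\varsigma$ for $\varsigma\le1$. These sets form a class of VC dimension at most $Cn$. In a class of VC dimension $d_0$, the sample misses some set of probability at least $p\ge 8/S$ with probability at most $2(2eS/d_0)^{d_0}2^{-pS/2}$ [cf. Blumer et al. (1989)]. This proves (iv). ∎

We call such a sample **regular**. For a regular sample, $\hat F_\tau(w)\ge c_*|w|-C_*$ on $H$, and therefore
$$
\min\{F_\tau(w),\hat F_\tau(w)\}\le B+1\quad\Longrightarrow\quad|w|\le L-1. \tag{3}
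$$

**Remark 2.1 (Convex True VaR).** Convexity of $q$ is used only to pass from stationarity to global optimality. It holds if $Y$ is log-concave and symmetric about its mean [cf. Lagoa et al. (2005)]. It also holds for all sufficiently small multiples of any $Y$ in (A1), including skewed ones. Indeed, $q$ is then $C^2$-close on the unit sphere to a positive multiple of $|w|$.

## 3. DC Programming for High-Dimensional Value-at-Risk Optimization

This section states the algorithm and shows that local convergence theory cannot explain its performance. We then analyze one subproblem, make the analysis uniform over all lines, and deduce convergence.

### 3.1 The Boosted Difference of Convex Functions Algorithm

Fix $0<\beta_-<\beta_+<1$.

> **Algorithm 1: BDCA**
>
> **Input:** start $w_0$, penalty $\tau$, threshold $r$, tolerances $\varepsilon\in(0,1)$ and $\ell>0$. For $k=0,1,\dots$:
>
> 1. If $Q(w_k)\le r+\varepsilon$, return $w_k$.
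> 2. Compute the DCA step $d_k$ at $w_k$ for any subgradient. If $d_k=0$, return $w_k$.
> 3. Draw a fresh $\beta_k$ uniformly from $[\beta_-,\beta_+]$, and set $\lambda\leftarrow\max\{\lambda:w_k+\lambda d_k\in W\}$.
> 4. While $\phi(w_k+\lambda d_k)>\phi(w_k)-\rho\lambda^2|d_k|^2$, set $\lambda\leftarrow\max\{1,\beta_k\lambda\}$.
> 5. If $\lambda|d_k|<\ell$, return $w_k$. Otherwise set $w_{k+1}:=w_k+\lambda d_k$.

**Remark 3.1 (Line Search Procedure).** Lines 2 to 4 are those of Thormann et al. (2024, Algorithm 2), except that $\beta_k$ is random. The loop ends because strong convexity of (1) makes $\lambda=1$ acceptable. We write $r=-\infty$ for any threshold below $\min_WQ-1$. The penalty is then always active, Line 1 never applies, and the algorithm minimizes $\hat F_\tau$.

**Proposition 3.1 (Local Minima and Slow Progress).** Let $\Delta=W$ and fix $\tau$. For large $\kappa$, the following hold with probability at least $1-1/S$.

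(i) Every $w\in\Omega$ lies within $C\sqrt\eta$ of a strict local minimizer of $\hat F_\tau$ on $W$.

(ii) At every $w\in\Omega$ with $Q(w)\ge r$, every DCA step has length at most $C\eta\log(1/\eta)$.

**Proof.** Let the sample be regular.

(i) Choose $\varsigma=C\sqrt\eta$ to exceed both the width in Lemma 2.2(iv) and the bound of Lemma 2.2(i) at $|w|=L+1$. Put $t_0:=q(w)-4\varsigma$ and $J_0:=\{j:a_j\cdot w\le t_0\}$. For $J\supset J_0$ consider
$$
\mathrm{LP}(J):\qquad\text{minimize }\ \hat a\cdot y/\tau+t\quad\text{subject to }\ y\in H,\ \ t\ge a_j\cdot y\ \ (j\in J).
$$
By Lemma 2.2(iv), every feasible point satisfies
$$
t\ge t_0-\varsigma+3A|y-w|, \tag{4}
$$
so a solution exists. Almost surely, any $n$ of the scenario hyperplanes in the $n$-dimensional space $H\times\mathbb R$ have independent normals, and no $n+1$ of them meet. Moreover, the objective is not spanned by $n-1$ normals, because $\hat a$ has a density conditionally on the corresponding scenarios. Hence the solution is unique, exactly $n$ scenarios are tight there, and all of them belong to $J$.

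For $J=J_0$, comparison with $(w,t_0)$ and (4) gives $A|y-w|\le\varsigma/2$ and $t\le t_0+\varsigma/2<Q(y)$. Thus more than $k_\alpha$ scenarios violate $a_j\cdot y\le t$.

We lower this number by an argument of Matoušek (1995). Let $J$ consist of all satisfied scenarios, and add the violator $j$ for which $\mathrm{LP}(J\cup\{j\})$ has the smallest value. Suppose the new solution satisfied another former violator $j'$. It would then also solve $\mathrm{LP}(J\cup\{j'\})$, where $j'$ must be tight. This is impossible, since all tight scenarios lie in $J\cup\{j\}$. So the number of violators drops by exactly one.

Repeat until $k_\alpha$ violators remain. Then $t=Q(y)$, and near $y$ the function $Q$ is the maximum over the satisfied scenarios. Hence $y$ is a strict local minimizer of $\hat a\cdot y+\tau Q(y)$ on $H$. Finally, $Q(y)\le q(w)+\varsigma+2A|y-w|$ and (4) give $|y-w|\le6\varsigma$. In particular, $y\in W$.

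(ii) Apply Lemma 2.2(iv) with $t=Q(w)$ and $u=d/|d|$. The resulting scenario has $\pi_j=0$, so
$$
Q(y)+D(y)\ge a_j\cdot y\ge Q(w)-C\eta\log(1/\eta)+3A|d|.
$$
The value of (1) at $y$ is at most $\phi(w)$, which gives $Q(y)+D(y)\le Q(w)+A|d|$. The two inequalities prove (ii). ∎

Local optimality therefore says nothing about the quality of a portfolio. While the penalty is active, the DCA needs $\Omega(S/(n\log(S/n)))$ iterations to move a fixed distance.

### 3.2 The Convex Subproblem on the Scale $n/S$

**Definition 3.1 (Good Point).** Given constants $c_0,C_1$, a point $w\in\Omega$ is **$\delta$-good** if, for all $\tau\in[\tau_-,\tau_+]$, all $r\le Q(w)-\delta$ and all subgradients, the DCA step satisfies
$$
|d|\le C_1\eta\qquad\text{and}\qquad\nabla F_\tau(w)\cdot d\le-\eta\,\big(c_0\min\{1,|\nabla F_\tau(w)|\}^2-\delta\big). \tag{5}
$$

The constants $C_1$ and $c_0$ are fixed in Lemmas 3.1 and 3.3. We need two published results.

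**Theorem 3.1 (Gordon (1988); Thrampoulidis et al. (2014, Theorem II.1 and (21))).** Let $\mathbf G$ be a standard Gaussian matrix, let $Z,Z'$ be independent standard Gaussian vectors, and let $\psi$ be continuous on a product $\mathcal X\times\mathcal Y$ of compact sets. Define
$$
\mathrm{PO}:=\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ y\cdot\mathbf Gx+\psi(x,y),\qquad 
\mathrm{AO}:=\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ |x|\,Z\cdot y+|y|\,Z'\cdot x+\psi(x,y).
$$
Then $\mathbb P(\mathrm{PO}<t)\le2\,\mathbb P(\mathrm{AO}\le t)$ for all $t$. If the sets are convex and $\psi$ is convex-concave, then also $\mathbb P(\mathrm{PO}>t)\le2\,\mathbb P(\mathrm{AO}\ge t)$.

**Theorem 3.2 (Finner (1992)).** Let each of the events $\mathcal B_1,\dots,\mathcal B_N$ be determined by a subfamily of finitely many independent random elements. If every element belongs to at most $K$ of these subfamilies, then $\mathbb P(\bigcap_i\mathcal B_i)\le\prod_i\mathbb P(\mathcal B_i)^{1/K}$.

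A **frame** is a deterministic triple $(w,t,\tau)$ with $w\in\Omega$, $|t-q(w)|\le C\sqrt\eta$ and $\tau\in[\tau_-,\tau_+]$. It determines
$$
E:=\operatorname{span}(V,w,\nabla\chi(w)),\qquad\mu:=\nabla q(w)\in E,\qquad v:=\nabla F_\tau(w)/\tau\in E\cap T .
$$
Note that $|v|\le C\nu$. The frame also determines the height $b(a):=(a\cdot w-t)/\eta$ and the slab $\mathcal S:=\{a:|b(a)|\le M\}$, where $M:=\eta^{-1/2}$.

Suppose that $w$ moves by $\eta x$ and $t$ moves by $\eta\theta$. A scenario of height $b$ stays on its side of the threshold if $a\cdot x-\theta\in I(b)$, where
$$
I(b):=[-b,\infty)\ \text{ for }b>0,\qquad I(b):=(-\infty,-b]\ \text{ for }b<0,\qquad I(0):=\{0\}.
$$
Let $I^-(b)$ and $I^+(b)$ be the intersection and the union of the sets $I(b')$ over $|b'-b|\le\sqrt\eta$. All these intervals contain $0$.

The limit of the subproblem is described by the convex function
$$
\Gamma(s,\theta,R):=\Big(\frac{p_w}3\,\mathbb E_w\big|a\cdot s-\theta+RZ\big|^3\Big)^{1/2}-R,\qquad s\in E\cap T,\ \ \theta\in\mathbb R,\ \ R\ge0,
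$$
where $Z$ is an independent standard normal variable. It is Lipschitz on bounded sets, uniformly over frames.

Informally, Lemma 3.2 will show that a move with $P_Ex=s$ and $|P_{E^\perp}x|\le R$ can keep the scenarios on their sides when $\Gamma<0$. Moves with $\Gamma>0$ force many crossings. The next lemma shows that the best move in $\{\Gamma\le0\}$ points against $v$.

**Lemma 3.1 (Limit Program).** There are constants $C_1\ge1$ and $c_2,\delta_0>0$ such that every frame has a number $z_0$ with the following properties for $0<\delta\le\delta_0$.

(i) If $\Gamma(s,\theta,R)\le\delta$, then $|(s,\theta,R)|\le C_1$ and $\theta-\mu\cdot s\ge z_0-C\delta$.

(ii) There is a **test triple** $(s,\theta,R)$ with $s=-c_2v/\max\{1,|v|\}$ and $\Gamma(s,\theta,R)\le-\delta$ such that
$$
v\cdot s+\theta-\mu\cdot s\le z_0-\tfrac{c_2}2\min\{1,|v|\}^2+C\delta .
$$

**Proof.** Put $z:=\theta-\mu\cdot s$. The variable inside $\Gamma$ is $(RZ-z)+(a-\mu)\cdot s$, and its second term is centered under $\mathbb E_w$. By Lemma 2.1(ii), its second moment is at least $c\varrho^2$, where $\varrho:=|(s,\theta,R)|$. Hence $\Gamma\le1$ implies $c\varrho^{3/2}\le\varrho+1$, and so $\varrho\le C_1$.

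We have $\Gamma(0,0,R)=\sigma R^{3/2}-R$ with $c\le\sigma\le C$. For $R_1:=1/(4\sigma^2)$ this gives $\Gamma(0,0,R_1)=-R_1/2$. Let $(z_0,R_0)$ minimize $z$ subject to $\Gamma(0,z,R)\le0$. The Lipschitz property gives $-C_1\le z_0\le-c$.

(i) By Jensen's inequality, $\Gamma(0,z,R)\le\Gamma(s,\theta,R)\le\delta$. Mix $(0,z,R)$ with $(0,0,R_1)$, giving the latter the weight $\delta/(\delta+R_1/2)$. The mixture has $\Gamma\le0$, so $z\ge(1+2\delta/R_1)z_0$.

(ii) For $\lambda\in[0,1]$, let $(z,R):=(1-\lambda)(z_0,R_0)+\lambda(0,R_1)$. Then $\Gamma(0,z,R)\le-\lambda R_1/2$. Also $|z|+R\ge c$, so $\mathbb E|RZ-z|^3\ge c$. Apply
$$
|x+y|^3\le|x|^3+3x|x|y+3|x|y^2+|y|^3
$$
with $x=RZ-z$ and $y=(a-\mu)\cdot s$. The linear term has mean zero. For $|s|\le1$ we obtain
$$
\Gamma(s,z+\mu\cdot s,R)\le-\lambda R_1/2+C|s|^2 .
$$
Take $s$ as stated and $\lambda:=2(C|s|^2+\delta)/R_1$, which is at most $1$ for small $c_2$ and $\delta_0$. Then $\Gamma\le-\delta$, and
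$$
v\cdot s+z\le z_0-(c_2-Cc_2^2)\min\{1,|v|\}^2+C\delta .
$$
A small $c_2$ completes the proof. ∎

From now on, fix one test triple for each frame. Put $\delta_1:=c_3\delta/\nu$ with a small constant $c_3$. For a finite set $\Pi\subset\mathbb R^n$ we consider an outer and an inner property.

**(O)** For all $(x,\theta)\in T\times\mathbb R$ with $|(x,\theta)|\le2C_1$ and $\Gamma(P_Ex,\theta,|P_{E^\perp}x|)\ge\delta$,
$$
\sum_{a\in\Pi\cap\mathcal S}\operatorname{dist}\big(a\cdot x-\theta,\ I^+(b(a))\big)^2\ge\delta^2n/16 .
$$

**(I)** For the test triple $(s,\theta,R)$ and a given affine subspace $\mathcal A\subset T$, some $x\in\mathcal A$ satisfies
$$
|x|\le3C_1,\qquad|P_Ex-s|\le\delta_1,\qquad a\cdot x-\theta\in I^-(b(a))\ \text{ for all }a\in\Pi\cap\mathcal S. \tag{6}
$$

We call $\mathcal A$ **admissible** if its codimension in $T$ is at most $\delta_1n$ and $\operatorname{dist}(s,\mathcal A)\le\delta_1$.

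**Lemma 3.2 (One Slab).** For each $\delta\in(0,\delta_0]$ there is $c_\delta>0$ such that the following holds for large $\kappa$. Fix a frame and an admissible $\mathcal A$, and let $\Pi$ be a Poisson process whose intensity is $S$ times the law of $a$. Then (O) and (I) both hold with probability at least $1-e^{-c_\delta n}$.

**Proof.** Call an event *likely* if it fails with probability at most $e^{-c'n}$, where $c'>0$ may depend on $\delta$. Since $\log S\le n/\kappa$, an intersection of $S^C$ likely events is likely.

*Step 1: an auxiliary sum.* Attach independent standard normal marks $Z_a$ to the points, and put
$$
\mathcal D^\pm(s,\theta,R)^2:=\sum_{a\in\Pi\cap\mathcal S}\operatorname{dist}\big(a\cdot s-\theta+RZ_a,\ I^\pm(b(a))\big)^2 .
$$
We claim that the following event is likely:
$$
\big|n^{-1/2}\mathcal D^\pm(s,\theta,R)-\Gamma(s,\theta,R)-R\big|\le\delta/8\qquad\text{whenever }|(s,\theta,R)|\le3C_1. \tag{7}
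$$

Fix a triple. Given $Y$ and $P_{w^\perp}G$, the height $b$ has density $\eta\,k_w(t+\eta b,Y)$. On the slab, $t+\eta b=q(w)+O(\sqrt\eta)$. By (2), we thus have $a\cdot s-\theta+RZ_a=X+O(\sqrt\eta)$ there, where
$$
X:=q(w)\,(w\cdot s)/|w|^2+P_{w^\perp}(Y+G)\cdot s-\theta+RZ_a .
$$
This variable is uniformly sub-Gaussian and does not involve $b$. The kernel $k_w$ is bounded by $1$ and $1$-Lipschitz in $t$, and $\int_{\mathbb R}\operatorname{dist}(X,I(b))^2\,db=|X|^3/3$. Since $S\eta=n$, it follows that
$$
\tfrac1n\,\mathbb E(\mathcal D^\pm)^2=\tfrac13\,\mathbb E\big[k_w(q(w),Y)|X|^3\big]+O(\sqrt\eta)=(\Gamma+R)^2+O(\sqrt\eta).
$$

Each summand $f$ is at most $(|X|+1)^2\,\mathbf 1\{|b|\le|X|+2\}$. So the integral of $f^2e^{cf}$ against the intensity is at most $Cn$. The Poisson formula $\log\mathbb E\exp(\lambda\sum f)=\int(e^{\lambda f}-1)$ then bounds the probability of a deviation $yn$ from the mean by $2e^{-cy^2n}$ for $y\le1$.

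It is also likely that $\sum_{a\in\Pi}(1+|P_Ea|^2+Z_a^2)\le CS$. In that case $n^{-1/2}\mathcal D^\pm$ is $C\eta^{-1/2}$-Lipschitz. An $\eta$-net of triples has at most $S^C$ points, which proves (7).

*Step 2: Gaussian comparison.* Condition on the projections $P_Ea$. They determine the heights and the points in the slab. The vectors $P_{E^\perp}a$ of these points are the rows of a standard Gaussian matrix $\mathbf G$.

Let $\mathbf I$ be the product of their intervals $I^+$, or of their intervals $I^-$. The support function $\sigma_{\mathbf I}$ is linear on its domain, which is a closed convex cone. If $\mathcal Y$ is the intersection of this cone with the unit ball, then
$$
\operatorname{dist}(\xi,\mathbf I)=\max_{y\in\mathcal Y}\ y\cdot\xi-\sigma_{\mathbf I}(y).
$$
For fixed $(s,\theta)$, the minimum of $\operatorname{dist}\big((a\cdot s-\theta)_a+\mathbf Gx',\mathbf I\big)$ over a compact set of $x'\in E^\perp$ is therefore of the form PO, with $\psi$ linear in $y$. For a given $x'$, the inner maximum in AO lies between
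$$
\mathcal D^\pm(s,\theta,|x'|)-|x'|\,|Z'|\qquad\text{and}\qquad\big(\mathcal D^\pm(s,\theta,|x'|)+Z'\cdot x'\big)_+ . \tag{8}
$$
We apply Theorem 3.1 conditionally and then integrate.

*Step 3: property (O).* Take $(s,\theta)$ in an $\eta$-net of the ball of radius $2C_1$. Let $\mathcal X$ consist of all $x'\in E^\perp$ with $|x'|\le2C_1$ and $\Gamma(s,\theta,|x'|)\ge3\delta/4$, and assume that it is non-empty. It is likely that $|Z'|\le(1+\delta/(16C_1))\sqrt n$. Then (7) and (8) give $\mathrm{AO}\ge\delta\sqrt n/2$.

Hence it is likely that $\mathrm{PO}\ge\delta\sqrt n/3$ at all net points. Moving $(s,\theta)$ by $\eta$ changes $\Gamma$ by $O(\eta)$ and the distance by $O(\eta\sqrt S)=O(\sqrt{\eta n})$. This proves (O).

*Step 4: property (I).* Choose $x_0\in\mathcal A$ with $|x_0-s|\le\delta_1$. Let $\mathcal U$ be the intersection of $E^\perp$ with the direction space of $\mathcal A$, so that $\dim\mathcal U\ge(1-2\delta_1)n$. Use Step 2 with $(P_Ex_0,\theta)$ and the convex set
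$$
\mathcal X:=\{P_{E^\perp}x_0+u:\ u\in\mathcal U,\ |u|\le R\}.
$$
In AO choose $u=-R\,P_{\mathcal U}Z'/|P_{\mathcal U}Z'|$. Then $\big||x'|-R\big|\le\delta_1$, and it is likely that $Z'\cdot x'\le(-R+\delta/4)\sqrt n$. By (7),
$$
\mathcal D^-(P_Ex_0,\theta,|x'|)\le(R-\delta+\delta/8+C\delta_1)\sqrt n .
$$
For small $c_3$, (8) gives $\mathrm{AO}\le0$. Letting $t\downarrow0$ in the second part of Theorem 3.1 shows that $\mathrm{PO}=0$ is likely. A minimizer $x'$ yields $x=P_Ex_0+x'\in\mathcal A$ satisfying (6). ∎

The actual subproblem also involves the scenarios outside the slab. The next lemma reduces their influence to a few equations, by a norm-growth argument like that of the perceptron convergence theorem [cf. Novikoff (1962)].

For a frame and an index set $\mathcal K$, let $\mathcal C(\mathcal K)$ be the set of $x\in T$ that satisfy (6) for the full sample and $a_j\cdot x=\theta$ for all $j\in\mathcal K$. This set is compact and convex.

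**Lemma 3.3 (Small Witnesses).** There are constants $c_0>0$ and $C_2\geq 1$ such that the following holds for large $\kappa$ and a regular sample. Suppose that $w$ is not $C_2\delta$-good, and that the failure occurs at the penalty $\tau$. Let $(w^\circ,t^\circ,\tau^\circ)$ be a frame within $C\eta^3$ of $(w,Q(w),\tau)$, and let $b_j^\circ$ be the heights in this frame. Then there is a set $\mathcal K$ with $|\mathcal K|\le Cn\eta$ such that one of the following holds:

(a) Property (O) fails for $\{a_j:j\notin\mathcal K\}$.

(b) $\mathcal C(\mathcal K)=\emptyset$ and $\sum_{j\in\mathcal K}(b_j^\circ)^2\le Cn$.

**Proof.** All frame quantities refer to $(w^\circ,t^\circ,\tau^\circ)$, and $(s,\theta,R)$ is its test triple. Put $b_j:=(a_j\cdot w-Q(w))/\eta$. Lemma 2.2(ii) gives $\sum_j(b_j-b_j^\circ)^2\le Cn\eta^3$. Call $j$ *exceptional* if $|b_j-b_j^\circ|>\sqrt\eta$. There are at most $Cn\eta^2$ exceptional indices, and all others satisfy $I^-(b_j^\circ)\subset I(b_j)\subset I^+(b_j^\circ)$.

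Assume that neither (a) nor (b) holds for any $\mathcal K$ of the stated size. We derive (5).

*Step 1: a move that keeps every scenario on its side.* Start with the set $\mathcal K$ of exceptional indices with $|b_j|\le M$. While $\mathcal C(\mathcal K)$ is non-empty, let $x_{\mathcal K}$ be its point of least norm. If some $j$ has $a_j\cdot x_{\mathcal K}-\theta\notin I(b_j)$, add $j$ to $\mathcal K$ and repeat.

An added index has $|b_j|>M/2$. Otherwise it would either belong to the initial set or be a non-exceptional point of the slab, and in both cases its constraint holds. Moreover,
$$
|b_j|<|a_j\cdot x_{\mathcal K}-\theta|\le C\sqrt n .
$$
If the next set $\mathcal C(\mathcal K\cup\{j\})$ is non-empty, the projection inequality gives
$$
|x_{\mathcal K\cup\{j\}}|^2-|x_{\mathcal K}|^2\ge|x_{\mathcal K\cup\{j\}}-x_{\mathcal K}|^2\ge b_j^2/|a_j|^2\ge c\,b_j^2/n .
$$
All these points have norm at most $3C_1$. So the added indices, including the last one, satisfy $\sum b_j^2\le Cn$. Throughout the process we thus have $|\mathcal K|\le Cn\eta$ and $\sum_{\mathcal K}(b_j^\circ)^2\le Cn$.

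Since (b) is excluded, the process ends at a point $x$ with
$$
|x|\le3C_1,\qquad|P_Ex-s|\le\delta_1,\qquad a_j\cdot x-\theta\in I(b_j)\ \text{ for all }j .
$$

*Step 2: an upper bound for the subproblem.* For $\tilde x\in T$, let $\Psi(\tilde x)$ be the value of (1) at $w+\eta\tilde x$, minus $\phi(w)$, divided by $\tau\eta$. Put $f:=(\hat a+\nabla\chi(w))/\tau$. Then $|P_T(f+\mu)-v|\le C\nu\sqrt\eta$.

At most $k_\alpha$ of the $b_j$ are positive, and at least $k_\alpha+1$ are non-negative. Hence the point $y=w+\eta x\in W$ from Step 1 has $Q(y)=Q(w)+\eta\theta\ge r$ and $D(y)=0$, for every choice of $\pi$. By Lemma 3.1(ii),
$$
\Psi(x)\le f\cdot x+\theta+C\nu\eta\le z_0-\tfrac{c_2}2\min\{1,|v|\}^2+C\delta. \tag{9}
$$

*Step 3: a lower bound.* Let $d=\eta x^*$ be the DCA step, and put $\theta^*:=(Q(w+d)-Q(w))/\eta$. Formula (1), the bound $\gamma S\le1$ and the convexity of $\chi$ give $\Lambda(x^*,\theta^*)\le\Psi(x^*)\le0$, where
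$$
\Lambda(\tilde x,\tilde\theta):=f\cdot\tilde x+\tilde\theta+\sum_{j:\,b_j\ne0}\operatorname{dist}\big(a_j\cdot\tilde x-\tilde\theta,\ I(b_j)\big).
$$

Consider any point of norm at most $2C_1$ with $\Lambda\le0$. The sum of distances there is at most $C\nu$, so the sum of their squares is below $\delta^2n/16$. Since (a) is excluded, (O) holds for the non-exceptional scenarios. Those with $b_j=0$ contribute nothing to (O), because they have $I^+(b_j^\circ)=\mathbb R$. Hence $\Gamma<\delta$ at this point, and Lemma 3.1(i) bounds its norm by $C_1$.

The function $\Lambda$ is convex and vanishes at the origin, so $\Lambda\le0$ on the segment to $(x^*,\theta^*)$. This segment can therefore contain no point of norm $2C_1$. It follows that $|(x^*,\theta^*)|\le C_1$ and $\theta^*-\mu\cdot x^*\ge z_0-C\delta$. Consequently,
$$
\Psi(x^*)\ge f\cdot x^*+\theta^*\ge v\cdot x^*+z_0-C\delta .
$$

Comparison with (9) cancels $z_0$ and gives $v\cdot x^*\le-\frac{c_2}2\min\{1,|v|\}^2+C\delta$. Since $\nabla F_\tau(w)=\tau v+O(\nu\eta^3)$, this is (5) with tolerance $C_2\delta$ for suitable $c_0$ and $C_2$, a contradiction. ∎

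### 3.3 Descent Directions along Every Line

By Proposition 3.1(i), we cannot expect all points to be good. However, a line has only $O(n)$ degrees of freedom, while each additional well-separated bad point on it costs a factor $e^{-cn}$ in probability. This leads to the central result.

**Theorem 3.3 (Good Points on Every Line).** Let $\vartheta:=1/(8K)$. For every $\delta'>0$ and large $\kappa$, the following hold with probability at least $1-1/S$.

(i) The sample is regular, and $w_0$ is $\delta'$-good.

(ii) On every line, the points of $\Omega$ that are not $\delta'$-good can be covered by finitely many intervals of total length at most $\eta^\vartheta$.

**Proof.** Put $\delta:=\min\{\delta_0,\delta'/C_2\}$, and take $\delta_2=c\delta_1^2$ in Lemma 2.2. Call a point *bad* if it is not $C_2\delta$-good. Set
$$
\zeta:=\eta^{1/(4K)},\qquad N:=\big\lceil(20K/c_\delta)\log(1/\eta)\big\rceil .
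$$
We bound the probability that the sample is regular and some line contains $N$ bad points $w_1,\dots,w_N$ with mutual distances at least $2\zeta$. If no such points exist, the bad points of each line are covered by fewer than $N$ intervals of length $4\zeta$. Since $4N\zeta\le\eta^\vartheta$, this gives (ii).

*Step 1: discretization.* Approximate the two ends of the line in $\Omega$ by points of a fixed $\eta^3$-net of $\Omega$. Round the positions of the $w_i$ on the segment, the values $Q(w_i)$ and the failing penalties to grids of mesh $\eta^3$. This gives frames $(w_i^\circ,t_i^\circ,\tau_i^\circ)$ as in Lemma 3.3, whose points $w_i^\circ$ are collinear and $\zeta$-separated. The number of possible tuples of frames is at most
$$
\exp\big((7n+10N)\log(1/\eta)\big).
$$

If a vector $a$ lies in the slab $\mathcal S_i$, then $|a\cdot w_i^\circ-q(w_i^\circ)|\le C\sqrt\eta<c\zeta^K$. By Lemma 2.1(iii), *no vector lies in more than $K$ of the slabs*.

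*Step 2: removing the witnesses.* Let $\mathcal K_i$ be the sets from Lemma 3.3, and put $J:=\bigcup_i\mathcal K_i$. Then $|J|\le CNn\eta\le n\sqrt\eta$. In case (a), let $J_i:=\emptyset$. In case (b), let $J_i:=\mathcal K_i\cup\{j\in J:a_j\in\mathcal S_i\}$. With the test triple $(s_i,\theta_i,R_i)$ of frame $i$, define
$$
\mathcal A_i:=\{x\in T:\ a_j\cdot x=\theta_i\ \text{ for all }j\in J_i\}.
$$
For every $i$, the reduced sample $\{a_j:j\notin J\}$ violates (O), or it violates (I) with $\mathcal A_i$. In case (a), deleting points cannot restore (O). In case (b), a point as in (I) would belong to $\mathcal C(\mathcal K_i)$, because every interval $I^-$ contains $0$.

*Step 3: each $\mathcal A_i$ is admissible.* In regime (R2) we have $Cn\eta\le C/\kappa<1$. So all $\mathcal K_i$ are empty, and $\mathcal A_i=T$.

In regime (R1) we have $\nabla\chi=0$ on $\Omega$. By Lemma 2.1(ii), $s_i$ is then the sum of a bounded vector in $V$ and a bounded multiple of $w_i^\circ$. With the heights $b_j^\circ$ of frame $i$, Lemma 2.2(iii) and Lemma 3.3(b) give
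$$
\sum_{j\in J_i}(a_j\cdot s_i-\theta_i)^2\le C\sum_{j\in J_i}\big(1+|P_Va_j|^2+\eta^2(b_j^\circ)^2\big)\le C(\sqrt\eta+\delta_2)\,n\le\delta_1^2n/4 .
$$
By the singular value bound, a correction of $s_i$ in $V^\perp\subset T$ of norm at most $\delta_1$ solves all the equations. The codimension is at most $n\sqrt\eta\le\delta_1n$.

*Step 4: the union bound.* Fix the frames and the sets $J,J_1,\dots,J_N$. Condition on values of $(a_j)_{j\in J}$ for which all $\mathcal A_i$ are admissible. The remaining scenarios form the Poisson process of Lemma 3.2 conditioned to have $S-|J|$ points. This condition has probability at least $e^{-|J|-1}S^{-1/2}\ge e^{-n}$.

For the unconditioned process, the restrictions to the cells of the partition generated by the slabs are independent. Failure in frame $i$ depends only on the cells inside $\mathcal S_i$, and each cell lies in at most $K$ slabs. By Theorem 3.2 and Lemma 3.2, all $N$ frames fail with probability at most $e^{-c_\delta nN/K}$.

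There are at most $\exp(n\eta^{1/4})\,2^{Nn\sqrt\eta}\le e^{2n}$ choices of the index sets. The total probability is therefore at most
$$
\exp\big((7n+10N)\log(1/\eta)+3n-c_\delta nN/K\big)\le e^{-n},
$$
by the choice of $N$ and because $\log(1/\eta)\le n/\kappa$.

For (i), repeat the argument with the single frame $(w_0,t^\circ,\tau^\circ)$. No net of $\Omega$ is needed, and the bound becomes
$$
C\eta^{-6}\exp(n\eta^{1/4})\,2^{n\sqrt\eta}\,e^{n\sqrt\eta+1}\sqrt S\;e^{-c_\delta n}\le e^{-c_\delta n/2}.
$$
Together with Lemma 2.2, the failure probabilities sum to at most $1/S$. ∎

### 3.4 Dimension-Free Global Convergence

**Theorem 3.4 (Global Convergence).** There is a constant $c_1>0$ such that the following holds for all $\varepsilon\in(0,1)$, $\nu\ge1$ and large $\kappa$. Run Algorithm 1 with $\tau\in[\tau_-,\tau_+]$, any $r\ge-\infty$ and $\ell:=c_1\varepsilon^2/\nu$. With probability at least $1-(n/S)^{\vartheta/2}$, it stops after at most $C\nu^2\varepsilon^{-4}$ iterations at a point $w$ with
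$$
Q(w)\le r+\varepsilon\qquad\text{or}\qquad|\nabla F_\tau(w)|\le\varepsilon .
$$
If $q$ is convex, then $F_\tau$ has a unique minimizer $w_\tau$ on $H$, and the second alternative implies
$$
F_\tau(w)\le\min_HF_\tau+C\varepsilon,\qquad\hat F_\tau(w)\le\min_W\hat F_\tau+C\varepsilon,\qquad|w-w_\tau|\le C\varepsilon^{1/K}.
$$
In regime (R1) one can take $\nu=1$.

**Proof.** Fix a sample as in Theorem 3.3 with $\delta':=\min\{\varepsilon,c_0\varepsilon^2/2\}$. Of the start we use only that it is $\delta'$-good and satisfies $F_\tau\le B$.

*Step 1: the iteration count.* Whenever a step is taken, $Q(w_k)>r$. Hence
$$
\hat F_\tau(w_{k+1})\le\phi(w_{k+1})+\tau r\le\hat F_\tau(w_k)-\rho\ell^2 .
$$
By (3), all iterates have norm at most $L-1$. Since $\hat F_\tau\ge-C_*$, there are at most $C/\ell^2$ iterations.

*Step 2: the algorithm does not stop early at a good point.* Let $w_k$ be good, with $Q(w_k)>r+\varepsilon$ and $|\nabla F_\tau(w_k)|>\varepsilon$. By (5), $d_k\ne0$, and $u:=d_k/|d_k|$ satisfies
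$$
\nabla F_\tau(w_k)\cdot u\le-\frac{c_0\varepsilon^2}{2C_1}.
$$
Let $t\in[\ell,\ell/\beta_-]$. For small $c_1$ and large $\kappa$, Lemmas 2.1(i) and 2.2(i) give $Q(w_k+tu)\ge r$ and
$$
\phi(w_k+tu)-\phi(w_k)\le-\frac{c_0\varepsilon^2}{2C_1}\,t+C\nu t^2+C\sqrt\eta\le-\rho t^2 .
$$
The first trial length is at least $2$, and each reduction multiplies it by at least $\beta_-$. The search cannot pass over the interval $[\ell,\ell/\beta_-]$, so it accepts a length of at least $\ell$.

*Step 3: the next iterate is good with high probability.* Condition also on the past and on $d_k$. The first trial point, at some distance $t_{\max}$, has norm at least $L+1$. By (3) it is rejected. Since $|d_k|\le C_1\eta<\ell$, any step that is taken has length $t_{\max}\beta_k^i\ge\ell$ for some $i\ge1$.

Let $\mathcal Z$ be the set of numbers $\log(t_{\max}/t)$, where $t\in[\ell,t_{\max})$ and $w_k+tu$ lies in one of the intervals from Theorem 3.3(ii). This set has measure at most $\eta^\vartheta/\ell$. The variable $\log(1/\beta_k)$ has a bounded density on a fixed interval $[l_-,l_+]\subset(0,\infty)$. Thus
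$$
\sum_{i\ge1}\mathbb P\big(i\log(1/\beta_k)\in\mathcal Z\big)\le C\int_{\mathcal Z}\ \sum_{z/l_+\le i\le z/l_-}\frac1i\ dz\le C\eta^\vartheta/\ell ,
$$
because the inner sum is at most $1+\log(l_+/l_-)$.

The total failure probability is at most $1/S+C\eta^\vartheta/\ell^3\le\eta^{\vartheta/2}$. Outside this event all iterates are good, and Step 2 gives the two alternatives.

*Step 4: the convex case.* By (3), the minimizers of $F_\tau$ and $\hat F_\tau$ lie in $\Omega$. Convexity gives $F_\tau(w)\le\min_HF_\tau+2L\varepsilon$, and Lemma 2.2(i) transfers this to $\hat F_\tau$.

For $w',w''\in\Omega$, the gap between the chord of $q$ and $q$ is concave and non-negative on $[w',w'']$. Its maximum is therefore at most twice its value at the midpoint. Applying Lemma 2.1(iii) to $K+1$ equally spaced points yields
$$
\tfrac12\big(F_\tau(w')+F_\tau(w'')\big)-F_\tau\big(\tfrac12(w'+w'')\big)\ge c\,|w'-w''|^K. \tag{10}
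$$
This proves uniqueness and the bound on $|w-w_\tau|$. ∎

**Remark 3.2 (Separation from the DCA).** Let $q$ be convex in regime (R1), and suppose that $q(w_\tau)<r<q(w_0)$ with fixed margins. For small $\varepsilon$, the BDCA reaches $Q\le r+\varepsilon$ in a number of iterations that does not depend on $n$ or $S$. By Proposition 3.1(ii), the DCA needs $\Omega(S/(n\log(S/n)))$ iterations for the same task, whichever subgradients it selects.

## 4. Application to the Efficient Frontier

Thormann et al. (2024) obtained their best results by raising the penalty gradually. We now prove that a simple schedule of this kind solves $(\mathcal P_r)$ to global near-optimality.

> **Algorithm 2: Sequential Penalization**
>
> 1. Set $\nu:=1$ in regime (R1) and $\nu:=1/\varepsilon$ in regime (R2). Choose $O(1/\varepsilon)$ penalties $\tau_0<\tau_1<\cdots$ running from $\tau_-$ to $\tau_+$ with gaps at most $\varepsilon$.
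> 2. For each $\tau_i$ in turn, run Algorithm 1 with $r=-\infty$ and $\ell=c_1\varepsilon^2/\nu$. Start the first run at $w_0$ and each later run at the previous output.
> 3. Let $\hat w_i$ be the projection of the $i$-th output onto $\Delta$. Return the polygonal path through $\hat w_0,\hat w_1,\dots$.

**Theorem 4.1 (Global Optimality).** Let $q$ be convex, let $0<\varepsilon\le c$, and let $w^*_\pm$ minimize $\bar a\cdot w+\tau_\pm q(w)$ over $\Delta$. For large $\kappa$, the following hold with probability at least $1-(n/S)^{\vartheta/2}$.

(i) Algorithm 2 solves at most $C\varepsilon^{-4}$ convex subproblems in regime (R1), and at most $C\varepsilon^{-6}$ in regime (R2).

(ii) Every point $\hat w$ of the path lies in $\Delta$ and is globally near-optimal for both the scenario problem and the true problem:
$$
\hat a\cdot\hat w\le\min\{\hat a\cdot w:\ w\in\Delta,\ Q(w)\le Q(\hat w)\}+C\varepsilon,
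$$
$$
\bar a\cdot\hat w\le\min\{\bar a\cdot w:\ w\in\Delta,\ q(w)\le q(\hat w)\}+C\varepsilon .
$$

(iii) For every $r$ with $q(w_+^*)+C\varepsilon^{1/K}\le r\le q(w_-^*)-C\varepsilon^{1/K}$, the path contains a point with $Q(\hat w)=r$. This point is feasible and $C\varepsilon$-optimal for $(\mathcal P_r)$.

**Proof.** (i) Goodness holds simultaneously for all penalties, and Algorithm 1 discards its last short step. So the output of a run is good whenever all its iterates are.

By Theorem 3.4, that output satisfies $F_{\tau_i}\le B-1+C\varepsilon$. Passing to $\tau_{i+1}$ changes $F$ and $\hat F$ by at most $C\varepsilon$ on $\Omega$. The next run therefore starts at a good point with $F_{\tau_{i+1}}\le B$, and the proof of Theorem 3.4 applies to it.

All penalty updates together raise $\hat F$ by at most $C$, and every step lowers it by at least $\rho\ell^2$. The total number of subproblems is at most $C/\ell^2+C/\varepsilon$. The probability bound follows as before.

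(ii) Let $w$ be the $i$-th output. In regime (R1) we have $\hat w_i=w$. In regime (R2), since $F_{\tau_i}-\chi$ is Lipschitz,
$$
F_{\tau_i}(\hat w_i)\le F_{\tau_i}(w)+C\operatorname{dist}(w,\Delta)-\tfrac\nu2\operatorname{dist}(w,\Delta)^2\le F_{\tau_i}(w)+C\varepsilon .
$$
In both regimes, $F_{\tau_i}(\hat w_i)\le\min_HF_{\tau_i}+C\varepsilon$, and $\hat w_i\in\Omega$ by (3). The same bound for $F_{\tau_i}$ holds at $\hat w_{i+1}$, because the penalties differ by at most $\varepsilon$. By convexity it holds at every $\hat w$ between the two points.

By Lemma 2.2(i) and (3), we also have $\hat F_{\tau_i}(\hat w)\le\min_W\hat F_{\tau_i}+C\varepsilon$. Since $\chi$ vanishes on $\Delta$, every $w\in\Delta$ satisfies
$$
\hat a\cdot\hat w+\tau_iQ(\hat w)\le\hat a\cdot w+\tau_iQ(w)+C\varepsilon .
$$
This gives the first inequality in (ii). The second follows in the same way from $F_{\tau_i}$.

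(iii) By (10), the ends of the path lie within $C\varepsilon^{1/K}$ of $w_-^*$ and $w_+^*$. Lemma 2.2(i) and the continuity of $Q$ along the path complete the proof. ∎

**Remark 4.1 (Sample Size).** Regime (R1) needs only a constant number of scenarios per asset. This is the smallest order at which the unconstrained scenario problem is meaningful. For $S<n$ there is almost surely a zero-cost position $u\in T$ with $a_j\cdot u=-1$ for all $j$, so the sample contains a spurious arbitrage.

**Remark 4.2 (Relation to the Reported Experiments).** The theory suggests that the advantage of boosting grows with $S/n$. In Thormann et al. (2024), the efficiency gap appears at all risk thresholds for the two data sets with $S/n\approx48$, but only at the stricter thresholds for the two with $S/n<9$. This agreement is qualitative. Their experiments impose the long-only bounds inside the line search, whereas our theorems treat binding bounds through $\chi$.

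## 5. Conclusions

For scenario-based VaR optimization, convergence to a local minimizer is a weak guarantee, because such points lie near every portfolio of bounded norm. We have shown that the BDCA achieves much more in a high-dimensional factor model. Its convex subproblem yields a direction correlated with the negative gradient of the true objective. The line search extends this direction to a length at which sampling noise is negligible, and a random backtracking factor avoids the exceptional points on the search line. The resulting iteration bounds do not depend on the numbers of assets or scenarios, and they give global near-optimality whenever the true VaR is convex.

The analysis has limits. It uses Gaussian idiosyncratic noise and a fixed sub-Gaussian factor law, and we have not optimized $\kappa$ or the powers of $\varepsilon$. Binding convex constraints require a penalty and of order $n^2$ scenarios. For a fixed finite threshold, Theorem 3.4 follows the iterates only until they are nearly feasible. Removing these restrictions, and replacing the random backtracking factor by a fixed one, remain open.

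## References

1. Aragón Artacho, F. J., Fleming, R. M. T. and Vuong, P. T. (2018). Accelerating the DC algorithm for smooth functions. *Mathematical Programming* 169, 95–118.
2. Aragón Artacho, F. J. and Vuong, P. T. (2020). The boosted difference of convex functions algorithm for nonsmooth functions. *SIAM Journal on Optimization* 30, 980–1006.
3. Benati, S. and Rizzi, R. (2007). A mixed integer linear programming formulation of the optimal mean/Value-at-Risk portfolio problem. *European Journal of Operational Research* 176, 423–434.
4. Blumer, A., Ehrenfeucht, A., Haussler, D. and Warmuth, M. K. (1989). Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM* 36, 929–965.
5. Chandrasekher, K. A., Pananjady, A. and Thrampoulidis, C. (2021). Sharp global convergence guarantees for iterative nonconvex optimization: A Gaussian process perspective. arXiv:2109.09859.
6. Finner, H. (1992). A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability* 20, 1893–1901.
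7. Gardner, E. (1988). The space of interactions in neural network models. *Journal of Physics A* 21, 257–270.
8. Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Lecture Notes in Mathematics* 1317, 84–106.
9. Gouriéroux, C., Laurent, J.-P. and Scaillet, O. (2000). Sensitivity analysis of Values at Risk. *Journal of Empirical Finance* 7, 225–245.
10. Kannan, R. and Luedtke, J. R. (2021). A stochastic approximation method for approximating the efficient frontier of chance-constrained nonlinear programs. *Mathematical Programming Computation* 13, 705–751.
11. Lagoa, C. M., Li, X. and Sznaier, M. (2005). Probabilistically constrained linear programs and risk-adjusted controller design. *SIAM Journal on Optimization* 15, 938–951.
12. Li, Z., Jiang, N. and Jiang, R. (2026). Solving chance constrained programs via a penalty based difference of convex approach. arXiv:2603.13129.
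13. Li, Z., Qi, T. and Zeng, T. (2026). An improved boosted DC algorithm for nonsmooth functions with applications in image recovery. arXiv:2602.04237.
14. Luo, F. and Larson, J. (2022). An empirical quantile estimation approach to nonlinear optimization problems with chance constraints. arXiv:2211.00675.
15. Matoušek, J. (1995). On geometric optimization with few violated constraints. *Discrete & Computational Geometry* 14, 365–384.
16. Mei, S., Bai, Y. and Montanari, A. (2018). The landscape of empirical risk for nonconvex losses. *Annals of Statistics* 46, 2747–2774.
17. Nguyen, T. T. V. (2026). Multi-period Value-at-Risk constrained portfolio optimization via DC programming. arXiv:2608.13748.
18. Novikoff, A. B. J. (1962). On convergence proofs on perceptrons. *Proceedings of the Symposium on the Mathematical Theory of Automata* 12, 615–622.
19. Peña-Ordieres, A., Luedtke, J. R. and Wächter, A. (2020). Solving chance-constrained problems via a smooth sample-based nonlinear approximation. *SIAM Journal on Optimization* 30, 2221–2250.
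20. Stojnic, M. (2013). Another look at the Gardner problem. arXiv:1306.3979.
21. Thormann, M.-L., Vuong, P. T. and Zemkoho, A. B. (2024). The boosted difference of convex functions algorithm for Value-at-Risk constrained portfolio optimization. arXiv:2402.09194.
22. Thrampoulidis, C., Oymak, S. and Hassibi, B. (2014). The Gaussian min-max theorem in the presence of convexity. arXiv:1408.4837.
23. Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
24. Wang, P., Díaz, M. and Jiang, L. (2026). Benign population landscapes do not transfer to empirical risk minimization in nonsmooth optimization. arXiv:2611.01384.
25. Wang, P., Jiang, R., Kong, Q. and Balzano, L. (2023). A proximal DC algorithm for sample average approximation of chance constrained programming. arXiv:2301.00423.
26. Wozabal, D. (2012). Value-at-Risk optimization using the difference of convex algorithm. *OR Spectrum* 34, 861–883.
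27. Wozabal, D., Hochreiter, R. and Pflug, G. C. (2010). A difference of convex formulation of value-at-risk constrained optimization. *Optimization* 59, 377–400.
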